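# Minimax estimation of the crossing time of conditional survival curves from right-censored data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Censored data; Crossing survival curves; Minimax rate; Nonparametric regression; Nonproportional hazards

## Abstract

Nonparametric hazard regression is often adopted because the survival curves of two groups are expected to cross. We determine how accurately the crossing time can be estimated given $d$ continuous covariates. We assume that the hazards are bounded above and below and are $s$-Hölder in the covariates, that the crossing is transversal, and that its time is $\beta$-Hölder with $\beta\ge s$. Censoring is conditionally independent. Apart from positivity, nothing is assumed about the censoring law, the covariate density or the group assignment. There are three main results: (i) if $s/d\ge\beta/(2\beta+d)$, the pointwise minimax rate is $n^{-\beta/(2\beta+d)}$, which is faster than the rate for the curves themselves whenever $\beta>s$; (ii) otherwise the rate is $n^{-s/d}\exp\{-\Theta(\sqrt{\log n})\}$, and the lower bound holds even in a randomized trial where all patients share one crossing time; (iii) a shared crossing time can be estimated at rate $n^{-1/2}$ if and only if $s\ge d/2$, and for $s>d/2$ it has an asymptotically exact confidence set that needs no bandwidth. The estimator follows the surviving neighbors of selected covariate values and never estimates the censoring law. The same rates are obtained for censored quantile regression at a single level.

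## 1. Introduction

When two survival curves cross, the time of the crossing separates the horizons at which one treatment is preferable from those at which the other is. The gastric cancer trial of Stablein et al. (1981) is a standard example. Since proportional hazards, proportional odds and accelerated failure time models exclude such behavior, Osman and Ghosh (2012) proposed a nonparametric regression model for the hazard based on Bernstein polynomials. They located the crossing in that trial at 952 days and suggested that smooth fitted curves improve its estimation. Their theory concerns the Hellinger error of the whole fit. This leaves open how well the crossing time itself can be estimated in a regression setting, and whether one should first estimate the curves well.

Existing work on crossings mostly uses semiparametric models (Yang and Prentice, 2005; Demarqui et al., 2019) or two samples without covariates (Henderson et al., 2021; see Cheng et al., 2009, for crossing hazards). With covariates one can intersect two smoothed curves, such as those of Beran (1981) or Li and Doss (1995). The accuracy guaranteed in this way is that of the curves, which is at best $n^{-s/(2s+d)}$ under $s$-Hölder smoothness (Stone, 1980). Yet the crossing time can be much simpler than the curves. Prognosis may vary irregularly between patients while the time needed for a treatment to repay its early toxicity varies slowly or not at all. Methods for heterogeneous survival effects, such as Cui et al. (2023) and Ghosal et al. (2026), target contrasts at given horizons, and those that weight by the censoring law must estimate it. To our knowledge, the minimax rate for a conditional crossing time has not been determined.

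We determine this rate for a transversal crossing whose time is $\beta$-Hölder, $\beta\ge s$, when the hazards are bounded above and below and the censoring satisfies only conditional independence and positivity. It is

$$
\max\Big\{\,n^{-\beta/(2\beta+d)},\ \ n^{-s/d}\,e^{-\Theta(\sqrt{\log n})}\Big\}. \tag{1}
$$

The first term is the rate one would have if noisy values of the crossing time were observed directly. The second is the cost of censoring, and it is present even under randomization.

The closest theory concerns treatment effects without censoring. Gao and Han (2020) and Kennedy et al. (2024), the latter building on Robins et al. (2009), showed that a smooth contrast can be estimated faster than the regression functions that define it. When the assignment mechanism has no smoothness, their formulas give the exponent $\{1+d/(2\beta)+d/(2s)\}^{-1}$ for small $s$. One might expect the same exponent here, with censoring in the role of confounding. Formula (1) has the same transition point, but below that point it is slower by a power of $n$.

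Several ingredients have earlier sources. Robins and Ritov (1997) identified the difficulty caused by an unknown and irregular missingness mechanism. Predictable linear weights on the risk set go back to Aalen's additive model (Aalen, 1989). Matching at the spacing of the design is analyzed by Abadie and Imbens (2006), and with polynomial corrections by Holzmann and Meister (2024). Unusually close pairs are used by Gao and Han (2020) and Shen et al. (2020). The latter also use moment matching for lower bounds, as did Lepski et al. (1999).

Two constructions are new here. The estimator uses clusters of about $\sqrt{\log n}$ subjects, with predictable replacement as they leave the risk set. The lower bound uses a line segment of observed-data distributions along which the cumulative hazard oscillates as often as we wish.

Section 2 describes the estimator. Section 3 states the conditions and the main theorems. Section 4 treats two examples, and Section 5 discusses limitations. All proofs are in Appendix A.

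## 2. Crossing time estimation using surviving neighbors

Subject $i$ has a group label $A_i\in\{0,1\}$, a covariate $Z_i\in[0,1]^d$, an event time $T_i$ and a censoring time $C_i$. We observe $n$ i.i.d. copies of $(X,\Delta,A,Z)$, where $X=\min(T,C)$ and $\Delta=I(T\le C)$. Put $N_i(t)=I(X_i\le t,\Delta_i=1)$ and $Y_i(t)=I(X_i\ge t)$. Time is scaled so that the period of interest is $[0,1]$.

Let $h_a(t|z)$, $H_a(t|z)$ and $S_a(t|z)$ be the hazard, cumulative hazard and survival function in group $a$. The two curves meet where

$$
D(t|z)=H_1(t|z)-H_0(t|z)
$$

vanishes. Since $D(0|z)=0$, we look for the crossing time $\xi(z)$ in a fixed window $[t_0,1]$ with $0<t_0<1$. The target is $\xi(z_0)$ for a given $z_0\in[0,1]^d$.

The function $D$ is linear in the hazards. We can therefore average many estimates of it that are very noisy but almost unbiased.

### 2.1. The cumulative hazard at one point

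For an integer $\ell\ge0$, let $G(\ell)$ be the least power of two that is at least $\max(1,4d\ell^2)$. Fix $\ell\ge\lceil s\rceil-1$, where $s$ is the smoothness of the hazards, and put $G=G(\ell)$. The *parts* of a cube are its $G^d$ equal subcubes.

Let $J$ be the largest integer with $2^{Jd}\le n$. Divide $[0,1]^d$ into *cells* of side $r=2^{-J}$, so that $1\le nr^d<2^d$. Fix an integer $k\ge0$. To the center $x$ of a cell attach the nested cubes

$$
Q_{-1}(x)\subset Q_0(x)\subset\dots\subset Q_J(x).
$$

The *core* $Q_{-1}(x)$ has center $x$ and side $e^{-k}r$. For $j\ge0$, $Q_j(x)$ is the dyadic cube of side $2^jr$ containing $x$.

A cube is *usable* for group $a$ at time $u$ if each of its parts contains a subject of group $a$ with $Y_i(u)=1$. Let $L_a(u,x)$ be the least $j$ for which $Q_j(x)$ is usable. From each part of this cube take the qualifying subject with the smallest index. Give these subjects the weights $w_i(u,x)$ of least Euclidean norm such that

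$$
\sum_{i:A_i=a}w_i(u,x)P(Z_i)=P(x)\quad\text{for all polynomials }P\text{ of degree at most }\ell. \tag{2}
$$

The other subjects of group $a$ get weight zero. Lemma 1 shows that these weights exist and are bounded. If no cube is usable, set $L_a(u,x)=J+1$ and give the whole group weight zero. Define

$$
\hat H_a(t|x)=\sum_{i:A_i=a}\int_0^tw_i(u,x)\,dN_i(u),\qquad \hat D=\hat H_1-\hat H_0. \tag{3}
$$

When $\ell=0$, the estimator watches one subject near $x$, replaces that subject upon failure or censoring, and counts the failures it sees.

### 2.2. Choice of the points

A cell is *rich* if every part of its core contains at least $k$ subjects of each group among the first $\lfloor n/2\rfloor$ subjects. If $k=0$, every cell is rich.

Let $\ell'$ be the degree used to approximate $\xi$, as specified in Section 3, and put $G'=G(\ell')$. Let $Q^*$ be a closed dyadic cube of side $b\ge G'r$ that contains $z_0$, and divide it into $G'^d$ equal subcubes. From each subcube select the same number of rich cells, as many as possible, in a fixed order. The centers of the selected cells are called *anchors*. Denote their set by $\mathcal X$ and their number by $m$.

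### 2.3. The estimator

Let $p(z)$ be the vector of monomials of degree at most $\ell'$ in $(z-z_0)/b$. Write $[y]$ for the point of $[t_0,1]$ nearest to $y$. Define

$$
\hat\Psi(\theta)=\frac1m\sum_{x\in\mathcal X}p(x)\,\hat D\big([\theta^Tp(x)]\,\big|\,x\big),\qquad
\hat\theta\in\arg\min_\theta|\hat\Psi(\theta)|,\qquad
\hat\xi=[\hat\theta^Tp(z_0)]. \tag{4}
$$

The minimum is attained because $\hat\Psi$ takes finitely many values. If $m=0$, set $\hat\xi=t_0$. The direction of the crossing need not be known.

For a crossing time common to all covariate values, the simplest choice is $\ell'=0$, $b=1$ and $k=0$. Put $W_i(u)=(2A_i-1)\sum_xw_i(u,x)$ and

$$
\hat U(t)=\sum_i\int_0^tW_i\,dN_i,\qquad \hat V(t)=\sum_i\int_0^tW_i^2\,dN_i .
$$

Then $\hat\xi$ minimizes $|\hat U(t)|$ over $[t_0,1]$ and is found by scanning the event times. With $\Phi$ the standard normal distribution function, the associated confidence set is

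$$
\mathcal I_\alpha=\big\{t\in[t_0,1]:\ |\hat U(t)|\le\Phi^{-1}(1-\alpha/2)\,\hat V(t)^{1/2}\big\}. \tag{5}
$$

## 3. Asymptotic properties

Let $\mathcal C^s(B)$ be the set of functions on $[0,1]^d$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $B$, and whose derivatives of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $B$. Fix $d\ge1$, $0<s<\infty$, $s\le\beta\le\infty$ and $B\ge1$. Let $\mathcal P$ be the set of laws satisfying the following conditions.

**(I)** $T$ and $C$ are independent given $(A,Z)$, and $\Pr(C\ge1|A,Z)\ge1/B$. For each $a$, the measure $\Pr(A=a,Z\in\cdot)$ has a density that is at least $1/B$ on $[0,1]^d$.

**(II)** For each $a$ and $t\in[0,1]$, we have $1/B\le h_a(t|\cdot)\le B$ and $h_a(t|\cdot)\in\mathcal C^s(B)$.

**(III)** There are a sign $\sigma$ and a function $\xi$ with values in $[t_0+1/B,\,1-1/B]$ such that

$$
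\sigma\,\{t-\xi(z)\}\,D(t|z)\ge\{t-\xi(z)\}^2/B\qquad\text{for all }t\in[t_0,1]\text{ and all }z.
$$

**(IV)** If $\beta<\infty$, then $\xi\in\mathcal C^\beta(B)$, and we take $\ell'=\lceil\beta\rceil-1$. The case $\beta=\infty$ means that $\xi$ is a polynomial of degree at most a known $\ell'$. A common crossing time is the case $\beta=\infty$, $\ell'=0$.

The hazards need not be continuous in time. The censoring law may have atoms and may depend on $(A,Z)$ in any measurable way.

Below, $c$ and $K$ denote positive constants that depend only on $d,s,\beta,B,t_0,\ell,\ell'$ and may change from line to line. Put

$$
\kappa=\frac{\beta}{2\beta+d},\qquad R_n=\inf_{\tilde\xi}\ \sup_{P\in\mathcal P}E_P|\tilde\xi-\xi(z_0)|,
$$

where the infimum is over all estimators. When $\beta=\infty$, read $\kappa=1/2$ and $b^\beta=0$.

**Theorem 1** (Risk bound). *For all large $n$, all integers $0\le k\le\sqrt{\log n}$ and all dyadic $b\in[G'r,1]$, the estimator (4) satisfies*

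$$
\sup_{P\in\mathcal P}E_P|\hat\xi-\xi(z_0)|\le K\Big\{b^\beta+\frac{e^{Kk^2}}{\sqrt{nb^d}}+n^{-s/d}e^{-ck}\Big\}. \tag{6}
$$

**Theorem 2** (Minimax rate). *Suppose that $B$ is sufficiently large, depending on $d,s,\beta,t_0$. Then the following hold for all large $n$.*

*(a) If $s/d\ge\kappa$, then $cn^{-\kappa}\le R_n\le Kn^{-\kappa}$.*

*(b) If $s/d<\kappa$, then*

$$
n^{-s/d}\exp\{-K\sqrt{\log n}\}\le R_n\le n^{-s/d}\exp\{-c\sqrt{\log n}\}.
$$

*The estimator (4) attains both upper bounds. The lower bound in (b) remains valid over the laws in which $Z$ is uniform, $A$ is a fair coin independent of $Z$, $\xi$ is constant, and the event and censoring hazards are infinitely differentiable in $t\in[0,1]$.*

In particular, a common crossing time is estimable at rate $n^{-1/2}$, uniformly over $\mathcal P$, if and only if $s\ge d/2$.

**Theorem 3** (Confidence set). *Suppose that the crossing time is common to all covariate values and that $s>d/2$. For every $\alpha\in(0,1)$, the set (5) satisfies*

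$$
\sup_{P\in\mathcal P}\big|\Pr{}_P(\xi\in\mathcal I_\alpha)-(1-\alpha)\big|\to0,
$$

*and its diameter is $O_p(n^{-1/2})$ uniformly over $\mathcal P$.*

**Remark 1.** The factor $\exp\{-\Theta(\sqrt{\log n})\}$ reflects a tradeoff visible in (6). A tight cluster reduces the bias only while some of its members remain at risk. Reducing the bias by a factor $e^{-ck}$ takes about $k$ subjects within a distance $e^{-k}n^{-1/d}$. A fraction of about $e^{-Kk^2}$ of the cells contain such a cluster, so $k$ can grow only to order $\sqrt{\log n}$. Theorem 2 shows that any other method can improve only the constant in the exponent.

**Remark 2.** In the construction for Theorem 2(b), every time derivative of the hazards is bounded uniformly in $n$. For any fixed $\varepsilon>0$, the censoring hazard can also be kept within $\varepsilon$ of the constant 1, with $K$ then depending on $\varepsilon$. Thus the lower bound persists under any finite order of smoothness in time, and under arbitrarily weak dependence of the censoring on the covariates.

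## 4. Examples

### 4.1. A randomized trial with equal censoring in both arms

The second term in (1) disappears in a trial if censoring, however irregular in $Z$, does not depend on the arm.

**Proposition 1.** *Restrict $\mathcal P$ to laws in which $A$ is a fair coin independent of $Z$ and the law of $C$ given $(A,Z)$ does not depend on $A$. For $B$ as in Theorem 2, the minimax risk over this class is of order $n^{-\kappa}$ for every $s\in(0,\beta]$.*

For instance, consider a trial with four covariates, Lipschitz hazards and a common crossing time. The conditional curves cannot be estimated faster than $n^{-1/6}$. The crossing time has minimax rate $n^{-1/2}$ if the censoring is equal in both arms, and $n^{-1/4}\exp\{-\Theta(\sqrt{\log n})\}$ if it may differ. The uncensored formula quoted in Section 1 would have suggested $n^{-1/3}$.

### 4.2. Censored quantile regression

A conditional $q$-quantile is the time at which a survival curve crosses the level $1-q$. Wang and Wang (2009) studied the model in which only this one quantile is linear, using local Kaplan–Meier estimates and smoothness conditions on the conditional laws. Our arguments give the exact Hölder smoothness required when the censoring law is unrestricted.

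**Proposition 2.** *Consider a single group satisfying (I) and (II), and fix $q\in(0,1)$. Suppose that its conditional $q$-quantile $\xi$ takes values in $[t_0+1/B,1-1/B]$ and satisfies (IV). For $B$ sufficiently large, the bounds (a) and (b) of Theorem 2 hold for estimating $\xi(z_0)$, with constants depending also on $q$. In particular, a linear conditional quantile is uniformly estimable at rate $n^{-1/2}$ if and only if $s\ge d/2$.*

## 5. Conclusions and discussions

Under (I)–(IV), a crossing time that is smoother than the survival curves can be estimated faster than the curves by a power of $n$. The optimal procedure does not start from a good fit of the curves. Each estimate (3) watches a bounded number of subjects at any time, and all smoothing is applied to the equation for the crossing time. When $s/d<\kappa$, censoring that depends on both the group and the covariates imposes a limit that randomization does not remove.

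Some questions remain open. The two constants multiplying $\sqrt{\log n}$ in Theorem 2(b) are not shown to agree. The optimal $b$ and $k$ use knowledge of $\beta$ and $s$, although $k=0$ attains the optimal power of $n$ given only $\beta$ and an upper bound for $s$. Theorem 3 does not cover $s=d/2$ and does not assert efficiency. Tangential crossings are excluded by (III). Finally, the results are asymptotic and no numerical study has been carried out. The grid size $G$ was chosen for ease of proof, and we expect $k=0$ to be the appropriate choice at ordinary sample sizes.

## Appendix A

### A.1. Three lemmas for the upper bounds

**Lemma 1.** *Divide a cube $Q$ into $G(\ell)^d$ equal subcubes and choose a point $z_g$ in each. Every polynomial $P$ of degree at most $\ell$ satisfies $\sup_Q|P|\le2\max_g|P(z_g)|$. For each $x\in Q$, the least-norm solution of the equations $\sum_gw_gP(z_g)=P(x)$, over all such $P$, exists and satisfies $\sum_gw_g^2\le4$.*

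**Proof.** By Markov's inequality for polynomials, applied in each coordinate, $P$ varies by at most $2d\ell^2G(\ell)^{-1}\sup_Q|P|\le\frac12\sup_Q|P|$ on each subcube. This gives the first claim. Hence $(P(z_g))_g\mapsto P(x)$ is a well-defined linear functional of norm at most 2 for the maximum norm. By the Hahn–Banach theorem it is represented by weights with $\sum_g|w_g|\le2$. The least-norm solution therefore has Euclidean norm at most 2. ∎

**Lemma 2.** *Let $\mathcal X$ be a fixed finite collection of points of $Q^*$. Let $F_x$, $x\in\mathcal X$, be independent centered processes on $[0,1]$ that vanish at 0, have total variations $V_x$, and are all right-continuous or all left-continuous. Then*

$$
E\sup_\theta\Big|\sum_xp(x)F_x([\theta^Tp(x)])\Big|\le K\Big(\sum_xEV_x^2\Big)^{1/2}.
$$

**Proof.** Treat each coordinate of $p$ separately, noting that it is bounded by 1. Symmetrize with independent signs $\epsilon_x$ and condition on the processes. In the right-continuous case,

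$$
F_x(t)=V_x\,E'\{\eta_xI(\tau_x\le t)\},
$$

where $\tau_x$ has law $|dF_x|/V_x$ and $\eta_x$ is the sign of $dF_x$ at $\tau_x$. By Jensen's inequality it suffices to bound

$$
E_\epsilon\sup_\theta\Big|\sum_x\epsilon_xv_xI\{\tau_x\le[\theta^Tp(x)]\}\Big|
$$

for fixed $\tau_x$ and $|v_x|\le V_x$. Each indicator is either constant in $\theta$ or equal to $I\{\tau_x\le\theta^Tp(x)\}$. The indicator vectors therefore form a VC class of dimension at most $\dim p+1$. Apply the VC covering bound for the probability measure proportional to $v_x^2$, followed by Dudley's inequality (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8). This gives the bound $K(\sum_xv_x^2)^{1/2}$. Taking expectations and using Jensen's inequality finishes the proof. In the left-continuous case use strict inequalities in the indicators. ∎

**Lemma 3.** *Suppose that $\mathcal X$ consists of $m\ge1$ points, equally many in each of the $G'^d$ subcubes of $Q^*$. Let $\xi$ have the range in (III) and satisfy (IV). Suppose that $\sigma D_x(t)$ has the sign of $t-\xi(x)$ and that*

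$$
c|t-\xi(x)|\le|D_x(t)|\le K|t-\xi(x)|,\qquad t\in[t_0,1]. \tag{7}
$$

*Put $\Psi(\theta)=m^{-1}\sum_xp(x)D_x([\theta^Tp(x)])$. If $\hat\theta$ minimizes the norm of any function $\hat\Psi$, then*

$$
\big|[\hat\theta^Tp(z_0)]-\xi(z_0)\big|\le K\Big\{b^\beta+\sup_\theta|\hat\Psi(\theta)-\Psi(\theta)|\Big\}.
$$

**Proof.** Let $\theta_*^Tp$ be the Taylor polynomial of $\xi$ at $z_0$. Then $e_x=\theta_*^Tp(x)-\xi(x)$ satisfies $|e_x|\le Kb^\beta$, and so $|\Psi(\theta_*)|\le Kb^\beta$.

Given $\theta$, put $v=\theta-\theta_*$ and $y_x=v^Tp(x)$. The number $[\theta^Tp(x)]-\xi(x)$ has the sign of $y_x+e_x$, and its modulus lies between $\min(|y_x+e_x|,1/B)$ and $|y_x+e_x|$. We claim that

$$
\sigma y_xD_x([\theta^Tp(x)])\ge c|y_x|\min(|y_x|,1)-K|y_x||e_x|. \tag{8}
$$

If $|y_x|\ge2|e_x|$, then $y_x+e_x$ has the sign of $y_x$ and at least half its modulus, so (8) follows from the lower bound in (7). Otherwise the left side is at least $-K|y_x||e_x|$, while $|y_x|\min(|y_x|,1)\le2|y_x||e_x|$. Thus (8) holds in both cases.

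Partition $\mathcal X$ into sets having one point in each subcube. By Lemma 1, each such set contains a point with $|y_x|\ge\frac12\sup_{Q^*}|v^Tp|\ge c|v|$. Averaging (8) and dividing by $|v|$ gives

$$
|\Psi(\theta)|\ge c\min(|v|,1)-Kb^\beta .
$$

On the other hand, $|\Psi(\hat\theta)|\le|\Psi(\theta_*)|+2\sup|\hat\Psi-\Psi|$. The result follows because the estimation error is at most $\min(|\hat\theta-\theta_*|,1)$. ∎

### A.2. Proof of Theorem 1

Let $\mathcal D$ denote all the pairs $(A_i,Z_i)$, and let $\mathcal G$ denote those of the first $\lfloor n/2\rfloor$ subjects. The anchors are determined by $\mathcal G$. By (I), the processes

$$
M_i(t)=N_i(t)-\int_0^tY_i(u)h_{A_i}(u|Z_i)\,du
$$

are orthogonal martingales for the filtration generated by $\mathcal D$ and the observed histories. The levels $L_a(u,x)$ and the weights depend only on $\mathcal D$ and the current risk set, so they are predictable.

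*Step 1: the levels.* Put $L(x)=\max_aL_a(1,x)$. Risk sets shrink with time, so $L_a(u,x)\le L(x)$ for $u\le1$. We claim that every anchor satisfies

$$
\Pr\{L(x)\ge j\mid\mathcal G\}\le K\exp(-ck-c2^{jd}),\qquad0\le j\le J+1. \tag{9}
$$

Given $(A,Z)$, a subject has $X\ge1$ with probability at least $\pi_0=e^{-B}/B$. If $L(x)\ge0$, then for some group and some part of the core, all the corresponding subjects from the first half of the sample have $X<1$. There are at least $k$ of them, so this event has conditional probability at most $2G^d(1-\pi_0)^k$.

If $L(x)\ge j\ge1$, then in addition, for some group, some part of $Q_{j-1}(x)$ contains no subject of that group from the second half with $X\ge1$. This event is independent of the first half. Its probability is at most

$$
2G^d\big\{1-\pi_0B^{-1}(2^{j-1}r/G)^d\big\}^{n/2}\le K\exp(-c2^{jd}).
$$

Multiplying the two bounds proves (9).

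*Step 2: the bias.* Write

$$
\hat H_a(t|x)-H_a(t|x)=\rho_a(t,x)+\sum_{j=-1}^JM_{a,j}(t,x),
$$

where

$$
\rho_a(t,x)=\int_0^t\Big\{\sum_{i:A_i=a}w_i(u,x)h_a(u|Z_i)-h_a(u|x)\Big\}du,
$$

$$
M_{a,j}(t,x)=\sum_{i:A_i=a}\int_0^tI\{L_a(u,x)=j\}\,w_i(u,x)\,dM_i(u).
$$

By (2), Lemma 1 and Taylor's theorem, the integrand of $\rho_a$ is at most $K(e^{-k}r)^s$ in modulus at level $-1$, and at most $K(2^jr)^s$ at level $j\ge0$. The latter bound also holds at level $J+1$, where the modulus is at most $B$. Summing against (9) gives

$$
E\Big\{\sup_t|\rho_a(t,x)|\ \Big|\ \mathcal G\Big\}\le Kn^{-s/d}e^{-ck}. \tag{10}
$$

*Step 3: the noise.* Let $V$ be the total variation of $M_{a,j}(\cdot,x)$. Put $f_i(u)=I\{A_i=a,\ L_a(u,x)=j\}\,|w_i(u,x)|$. Then

$$
V\le\sum_i\int_0^1f_i\,dM_i+2\sum_i\int_0^1f_i(u)h_a(u|Z_i)\,du .
$$

The last term and the predictable variation of the first term are both at most $K\,I\{L(x)\ge j\}$. Hence $E(V^2|\mathcal D)\le K\Pr\{L(x)\ge j|\mathcal D\}$.

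Given $\mathcal D$, the process $M_{a,j}(\cdot,x)$ is centered and depends only on the outcomes of subjects in $Q_j(x)$. For $j\ge0$, divide the anchors into $2^{jd}$ classes according to the position of $x$ within $Q_j(x)$. Within a class these cubes are disjoint, so the processes are conditionally independent. For $j=-1$ one class suffices. Apply Lemma 2 to each class and sum by the Cauchy–Schwarz inequality:

$$
E\Big\{\sup_\theta\Big|\sum_xp(x)M_{a,j}([\theta^Tp(x)],x)\Big|\ \Big|\ \mathcal D\Big\}\le K2^{jd/2}\Big[\sum_x\Pr\{L(x)\ge j|\mathcal D\}\Big]^{1/2}.
$$

Take expectations given $\mathcal G$, use Jensen's inequality and (9), and sum over $j$. The result is at most $K\sqrt m$.

Let $\Psi$ be as in Lemma 3 with $D_x=D(\cdot|x)$, which satisfies (7) by (II) and (III). Together with (10), we have shown that on $\{m\ge1\}$,

$$
E\Big\{\sup_\theta|\hat\Psi(\theta)-\Psi(\theta)|\ \Big|\ \mathcal G\Big\}\le K\big(m^{-1/2}+n^{-s/d}e^{-ck}\big). \tag{11}
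$$

*Step 4: the number of anchors.* If $k=0$, then $m=(b/r)^d\ge cnb^d$. Suppose $k\ge1$. From the first half of the sample form $2kG^d$ disjoint batches, each of size at least $cn/k$. Assign $k$ batches to each combination of a group and a part of a given core. A batch contains a subject with its assigned combination with probability at least

$$
1-\exp(-ce^{-dk}/k)\ge e^{-Kk}.
$$

The batches are independent, so each cell is rich with probability at least $e^{-Kk^2}$.

The richness indicators of different cells are increasing functions of disjoint sets of multinomial counts. They therefore have nonpositive covariances (Joag-Dev and Proschan, 1983). The number of rich cells in each subcube of $Q^*$ thus has variance at most its mean. By Chebyshev's inequality,

$$
\Pr(m<m_*)\le K/m_*,\qquad m_*=cnb^de^{-Kk^2}.
$$

The loss is at most 1, so this event contributes at most $\min(1,K/m_*)\le Km_*^{-1/2}$ to the risk. On its complement, Lemma 3 and (11) give (6). ∎

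### A.3. An oscillating cumulative hazard

Fix $\mu>0$ and put $\bar F_0(t)=e^{-(\mu+1)t}$. This is the probability of being at risk when the event hazard is $\mu$ and the censoring hazard is 1.

**Lemma 4.** *Let $\psi\ge0$ be a nonzero smooth function supported in $(0,1)$, and let $0<\eta\le1$. There is a constant $K_0$ with the following property. For each $k\ge1$, with $u_i=\eta i/k$, there is a smooth function $\omega$, supported in the support of $\psi$, such that*

$$
\int_0^1\frac{\omega(t)}{\bar F_0(t)+u_i}\,dt=(-1)^i,\qquad i=0,\dots,k. \tag{12}
$$

*Moreover, for each fixed $j\ge0$, $K_0^{-k}\|\omega^{(j)}\|_\infty$ is bounded in $k$.*

**Proof.** Here constants may depend on $\mu,\psi,\eta$. Put $f_i=1/(\bar F_0+u_i)$ and $\Gamma_{ij}=\int\psi f_if_j$. We show that the least eigenvalue of $\Gamma$ is at least $K^{-k}$.

For $y\in\mathbb R^{k+1}$ write

$$
\sum_{i=0}^k\frac{y_i}{v+u_i}=\frac{P(v)}{\prod_j(v+u_j)},\qquad\deg P\le k.
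$$

Then $y_i=P(-u_i)/\prod_{j\ne i}(u_j-u_i)$. The modulus of this denominator is

$$
(\eta/k)^k\,i!\,(k-i)!\ge(\eta/k)^k\,k!\,2^{-k}\ge\{\eta/(2e)\}^k .
$$

Choose an interval on which $\psi$ is bounded away from zero, and let $\mathcal J$ be its image under $\bar F_0$. Expansion in the Legendre polynomials of $\mathcal J$ gives $\sup_{[-1,1]}|P|\le K^k\|P\|_{L^2(\mathcal J)}$. On $\mathcal J$ we have $\prod_j(v+u_j)\le2^{k+1}$. The substitution $v=\bar F_0(t)$ therefore yields

$$
y^T\Gamma y\ge c4^{-k}\|P\|_{L^2(\mathcal J)}^2\ge K^{-k}|y|^2 .
$$

Now solve $\Gamma y=((-1)^i)_i$ and put $\omega=\psi\sum_iy_if_i$. Then (12) holds and $\sum_i|y_i|\le K_0^k$ for some $K_0$. Each derivative of $\psi f_i$ is bounded uniformly in $i$ and $k$, which gives the last assertion. ∎

### A.4. Proof of Theorem 2

*Upper bounds.* Take $b$ dyadic of order $n^{-1/(2\beta+d)}$, or $b=1$ if $\beta=\infty$. Then (6) is at most $K(n^{-\kappa}e^{Kk^2}+n^{-s/d}e^{-ck})$. In case (a) take $k=0$. In case (b) take $k=\lfloor c_0\sqrt{\log n}\rfloor$, with $c_0\le1$ so small that $Kc_0^2<(\kappa-s/d)/2$. The first term is then smaller than $n^{-s/d}$ by a power of $n$, and the second gives the stated bound.

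*A baseline law.* In all that follows, $Z$ is uniform and $A$ is an independent fair coin. Put $\mu=1$ and $\xi_0=(1+t_0)/2$. Choose a small $\lambda>0$ and a smooth function $D_0$ such that

$$
D_0(0)=0,\qquad|D_0'|\le\tfrac12,\qquad D_0(t)=\lambda(t-\xi_0)\ \text{ on }[t_0,1].
$$

In the baseline law, $h_1=\mu$, $h_0=\mu-D_0'$, and both censoring hazards equal 1. After time 1, all hazards equal 1. For large $B$ this law satisfies (I)–(IV) with room to spare. We shall alter only group 1, and only on $(0,t_0)$.

*The lower bound in (a).* Let $\psi$ be smooth and supported in $(0,t_0)$, with $\int\psi=1$. Let $\phi$ be smooth and compactly supported, with $\phi(0)=1$. With $b=n^{-1/(2\beta+d)}$ and $\delta=cb^\beta$, replace $h_1$ by

$$
\mu+\delta\,\psi(t)\,\phi\{(z-z_0)/b\}.
$$

The crossing time becomes $\xi_0-\delta\phi\{(z-z_0)/b\}/\lambda$. Since $\beta\ge s$, the new law belongs to $\mathcal P$ when $c$ is small. The Kullback–Leibler divergence between the two samples is at most $Kn\delta^2b^d\le Kc^2$. Le Cam's two-point bound gives $R_n\ge cn^{-\kappa}$. If $\beta=\infty$, use $\phi\equiv1$ and $\delta=cn^{-1/2}$.

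*The lower bound in (b).* We construct two priors under which the crossing times differ but the laws of the data almost coincide.

*Step 1: the family.* Put $k=\lceil\sqrt{\log n}\rceil+1$, and define $\varrho$ by

$$
n(2\varrho)^d=\exp(-2\sqrt{\log n}). \tag{13}
$$

Choose a smooth $\phi\ge0$, supported in $(-1,1)^d$, with $\sum_{\nu\in\mathbb Z^d}\phi(z-\nu)=1$. Put

$$
\phi_\nu(z)=\phi(z/\varrho-\nu),\qquad E_\nu=\varrho(\nu+[-1,1)^d),
$$

and keep those $\nu$ for which $E_\nu$ meets $[0,1]^d$. Call $\iota(\nu)=\nu\bmod2\in\{0,1\}^d$ the color of $\nu$. Each $z\in[0,1]^d$ lies in exactly one cube $E_\nu$ of each color.

Give each color $\iota$ its own subinterval of $(0,t_0)$, these subintervals being disjoint. Choose smooth functions $\psi_\iota\ge0$ and $0\le\chi_\iota\le1$ supported in that subinterval, with $\psi_\iota\not\equiv0$ and $\chi_\iota=1$ on the support of $\psi_\iota$. Fix a small $\eta>0$. Let $\omega_\iota$ be given by Lemma 4, with one constant $K_0$ for all colors. Set $\delta=c\varrho^sK_0^{-k}$, so that

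$$
\delta\ge n^{-s/d}\exp(-K\sqrt{\log n}). \tag{14}
$$

For an array $U=(U_\nu)$ with entries in $\{u_0,\dots,u_k\}$, specify the probability of being at risk and the event hazard in group 1 by

$$
\bar F(t|z)=\bar F_0(t)+\sum_\nu I(z\in E_\nu)\,U_\nu\,\chi_{\iota(\nu)}(t),
$$

$$
h_1(t|z)=\mu+\delta\sum_\nu\phi_\nu(z)\,\frac{\omega_{\iota(\nu)}(t)}{\bar F_0(t)+U_\nu}.
$$

Let the censoring hazard be $g=-\partial_t\log\bar F-h_1$. Then $g=1+O(\eta)+O(\varrho^s)$ uniformly, so $g\in[1/2,2]$ for small $\eta$ and large $n$. Conditionally independent times with hazards $h_1$ and $g$ have at-risk probability $\bar F$, because $\bar F(0|z)=1$.

At most $2^d$ of the functions $\phi_\nu$ are nonzero at any point. The $s$-Hölder norm of $h_1(t|\cdot)-\mu$ is therefore at most $K\delta K_0^k\varrho^{-s}$, which is small when $c$ is small. Thus (I) and (II) hold. The same bounds and Lemma 4 give the assertions of Remark 2.

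*Step 2: the priors.* Under $\Pi_+$, let the $U_\nu$ be independent with

$$
\Pr(U_\nu=u_i)=2^{1-k}\binom ki\quad\text{for even }i.
$$

Define $\Pi_-$ in the same way with odd $i$. A $k$th difference annihilates polynomials of degree less than $k$, so these two laws of $U_\nu$ have equal moments up to order $k-1$.

By (12) and $\sum_\nu\phi_\nu=1$, every array in the support of $\Pi_\pm$ gives

$$
H_1(t|z)=\mu t\pm\delta\qquad\text{for all }t\in[t_0,1]\text{ and all }z.
$$

Hence (III) and (IV) hold, with the constant crossing time $\xi_0\mp\delta/\lambda$.

*Step 3: comparison of the mixtures.* If $z\in E_\nu$ and $t$ is in the support of $\omega_{\iota(\nu)}$, then $\bar F(t|z)=\bar F_0(t)+U_\nu$. The sub-density of an observed event in group 1 is therefore

$$
h_1\bar F=\mu\bar F+\delta\sum_\nu\phi_\nu(z)\,\omega_{\iota(\nu)}(t).
$$

The sub-density of an observed censoring is $-\partial_t\bar F-h_1\bar F$. Both are affine in $U$, and they involve $U_\nu$ only if $z\in E_\nu$. The sub-densities after time 1, and those of group 0, do not involve $U$.

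Given $\mathcal D$, the joint density of all the outcomes is thus a polynomial in $U$. Its degree in $U_\nu$ is at most the number of covariates $Z_i$ in $E_\nu$. Suppose that no cube contains $k$ or more covariates. By independence of the $U_\nu$ and equality of their moments, every monomial then has the same expectation under both priors. The two conditional mixture densities are identical.

The law of $\mathcal D$ does not depend on $U$. By a union bound and (13), the total variation distance between the two mixtures is at most

$$
K\varrho^{-d}\{n(2\varrho)^d\}^k\le Kn\{n(2\varrho)^d\}^{k-1}\le K/n .
$$

The two crossing times differ by $2\delta/\lambda$. Every estimator therefore has Bayes risk at least $(\delta/\lambda)(1-K/n)$ under one of the priors. Together with (14), this proves (b). ∎

### A.5. Proof of Theorem 3

It suffices to argue along an arbitrary sequence of laws in $\mathcal P$. Here $k=0$ and $m=2^{Jd}\asymp n$. Since $D(\xi|x)=0$ at every anchor, (10) and $s>d/2$ give

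$$
\hat U(\xi)=\sum_i\int_0^\xi W_i\,dM_i+O_p(n^{1-s/d})=\sum_i\int_0^\xi W_i\,dM_i+o_p(\sqrt n).
$$

The predictable variation of this martingale is

$$
\|W\|^2=\sum_i\int_0^\xi W_i(u)^2h_{A_i}(u|Z_i)\,du.
$$

We first show that it concentrates. Write $W=\sum_jW^{(j)}$, where $W^{(j)}$ collects the weights assigned at level $j$, and put $W^{\le j}=\sum_{j'\le j}W^{(j')}$. A subject receives weight at level $j$ from at most $\max(1,2^{jd})$ anchors. The Cauchy–Schwarz inequality, Lemma 1 and (9) give

$$
E\|W^{(j)}\|^2\le Kn\,2^{jd}\exp(-c2^{jd}).
$$

Hence $v_n=E\|W\|^2\le Kn$, and $E\|W-W^{\le j}\|^2\le n\varepsilon_j$ for a sequence $\varepsilon_j\to0$ that does not depend on $n$.

For fixed $j\ge0$, the quantity $\|W^{\le j}\|^2$ is a sum over the dyadic cubes of side $2^jr$. Each term is at most $K4^{jd}$ and depends only on the subjects in its cube. Changing one observation changes at most two terms, so the Efron–Stein inequality shows that the variance is $O(n)$. Letting first $n$ and then $j$ tend to infinity, we obtain

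$$
E\big|\|W\|^2-v_n\big|=o(n).
$$

By (9), with probability tending to one, all anchors have $2^{dL(x)}\le K\log n$, and in particular $L(x)\le J$. On this event $\max_{i,u}|W_i(u)|\le K\log n$. The weights at each anchor also sum to one in each group, so $\sum_i|W_i(u)|\ge2m$ for all $u\le1$. It follows that $\|W\|^2\ge t_0(2m)^2/(Bn)\ge cn$.

Thus $v_n\asymp n$, $\|W\|^2/v_n\to1$ in probability, and the conditional Lindeberg condition holds. Under these conditions, Rebolledo's theorem states that the normalized martingale converges to $N(0,1)$ and that its optional variation converges in probability to 1 (Andersen et al., 1993, Theorem II.5.1). We apply it at time 1 to the martingale stopped at $\xi$, whose normalized optional variation is $\hat V(\xi)/v_n$. Therefore $\hat U(\xi)/\hat V(\xi)^{1/2}\to N(0,1)$ in distribution, which proves the coverage statement.

Finally, (11) gives $\sup_{t\in[t_0,1]}|\hat U(t)-\sum_xD(t|x)|=O_p(\sqrt n)$. The second-moment bound above, with 1 in place of $\xi$, gives $\hat V(1)=O_p(n)$. By (III), $|\sum_xD(t|x)|\ge m|t-\xi|/B$. Hence $\sup_{t\in\mathcal I_\alpha}|t-\xi|=O_p(n^{-1/2})$. ∎

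### A.6. Proofs of the propositions

**Proof of Proposition 1.** The two laws used for the lower bound in Theorem 2(a) belong to the restricted class, and that argument applies for every $s\le\beta$.

For the upper bound, use as anchors the covariates $Z_i$ lying in $Q^*$, taking the largest possible equal number from each subcube. At the anchor $Z_i$, replace $\hat D(t|x)$ in (4) by $(2A_i-1)I(X_i<t)$. Given all the covariates, these processes are independent, have total variation at most 1, and have means

$$
D_x(t)=\tfrac12\Pr(C\ge t|Z=x)\{S_0(t|x)-S_1(t|x)\},\qquad x=Z_i.
$$

By (I) and (II), $D_x(t)$ has the sign of $D(t|x)$ and a comparable modulus, so (7) holds. Lemmas 2 and 3 bound the conditional risk by $K(b^\beta+m^{-1/2})$. Chebyshev's inequality gives $m\ge cnb^d$ except with probability $K/(nb^d)$. Choosing $b$ as in Theorem 2 yields the rate $n^{-\kappa}$. ∎

**Proof of Proposition 2.** Label the single group 1. Put $D=H_1+\log(1-q)$ and $\hat D=\hat H_1+\log(1-q)$, and define richness for that group alone. Condition (II) implies (7), so the proof of Theorem 1 applies without change.

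For the lower bounds, use the group 1 laws of Section A.4 with $\mu=-\log(1-q)/\xi_0$. Under the baseline law $D(t|z)=\mu(t-\xi_0)$. Both arguments then apply with $\lambda=\mu$. ∎
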